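\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\Red}{\mathsf{Red}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ones}{\mathbf{1}\mathbf{1}^\top}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Minimax redundancy for reversible Markov chains\\ at every relaxation time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of compressing an unknown Markov source depends on the number of samples $n$, the number of states $k$, and the relaxation time $\tau$. Tatwawadi, Jiao and Weissman showed that order $k^2$ samples are needed once $\tau\ge 1+(2+c)/\sqrt k$. We determine the minimax redundancy of reversible chains, up to universal constants, for all $n$, $k$ and $\tau$. For $2n/k^2\to\alpha$ we also find the exact point at which the relaxation time stops mattering. The redundancy tends to its unconstrained limit $\sC(\alpha)/\alpha$ if and only if $\lim\sqrt k(\tau-1)\ge2\sigma(\alpha)$. Here $\sC$ is the capacity of the Poisson channel and $\sigma$ is the coefficient of variation of its optimal input. The threshold tends to $2\sqrt2$ as $\alpha\to\infty$.
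\end{abstract}

\section{Introduction}

A code designed without knowledge of the source must spend more than the entropy. If $L(x^n)$ is the length in bits of a uniquely decodable code and $X^n$ is drawn from a source $K$, the excess in nats per symbol is the redundancy\footnote{All logarithms are natural.}
\[
r_n(L,K)=\frac1n\big(\E[L(X^n)]\log2-H(X^n)\big).
\]
For a fixed regular model, Rissanen~\cite{Ris} showed that each parameter costs about $\frac{\log n}{2n}$ as $n\to\infty$. This rule fails when the alphabet grows with $n$. For i.i.d.\ sources on $k$ letters, the minimax redundancy vanishes exactly when $n\gg k$~\cite{OS,SW,JHFW}.

Non-asymptotic bounds for Markov sources go back to Davisson~\cite{Dav}. Tatwawadi, Jiao and Weissman~\cite{TJW} introduced the minimax redundancy $R_n(k,\tau)$ of reversible $k$-state chains with relaxation time at most $\tau$. They proved that, for fixed $c>0$ and large $k$,
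\begin{equation}\label{eq.tjw}
R_n(k,\tau)\ge\frac{k(k-1)}{4n}\log\frac{n}{k^2}-O\Big(\frac{k^2}{n}\Big)\qquad\text{if }\tau\ge1+\frac{2+c}{\sqrt k}.
\end{equation}
They also gave an upper bound, free of $\tau$, which has the same order when $n/k^2$ is large. Han, Jana and Wu~\cite{HJW} improved its constant and used redundancy bounds to find the optimal prediction risk. Their results that depend on the spectral gap concern prediction. For $n\lesssim k^2$ they conjectured that the redundancy of unrestricted chains has order $\log(k^2/n)$.

The bound \eqref{eq.tjw} says nothing for $\tau\le1+2/\sqrt k$, which is where the passage from $k$ to $k^2$ samples takes place. It also says nothing unless $n/k^2$ is large, and it cannot tell whether two different relaxation times have different costs. This paper addresses the following question.

\begin{question}
How does the minimax redundancy grow with the relaxation time, and at which relaxation time does it stop growing?
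\end{question}

\section{Preliminaries}

A stationary chain on $[k]$ with transition matrix $K$ and marginal $\pi$ is \emph{reversible} if $\pi_iK_{ij}=\pi_jK_{ji}$. The matrix $S_{ij}=\sqrt{\pi_i/\pi_j}\,K_{ij}$ is then symmetric with norm one, and
\[
S=\sqrt\pi\sqrt\pi^\top+F,\qquad F\sqrt\pi=0 .
\]
States of zero mass are never visited, and we set their rows and columns of $S$ to zero. The \emph{relaxation time} is $1/(1-\|F\|)$. For $\tau\in[1,\infty]$ put
\[
\lambda=1-1/\tau,\qquad s=k\lambda^2,
\]
and let $\cM(k,\tau)$ be the class of stationary reversible chains with $\|F\|\le\lambda$. As in~\cite{TJW}, we study
\[
R_n(k,\tau)=\inf_L\sup_{K\in\cM(k,\tau)}r_n(L,K),\qquad n^*(k,\tau,\epsilon)=\min\{n:R_n(k,\tau)\le\epsilon\}.
\]

Let $\Red_n=\inf_Q\sup_{K\in\cM(k,\tau)}D(P_{X^n|K}\|Q)$. Kraft's inequality and the redundancy--capacity theorem~\cite{CT,Kem} give
\[
\Red_n\le nR_n(k,\tau)\le\Red_n+\log2,\qquad \Red_n=\sup I(K;X^n),
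\]
where the supremum is over priors on $\cM(k,\tau)$. Thus $\Red_n$ is nondecreasing in $n$ and $\tau$, and $\Red_n\ge\Red_1=\log k$. Under any prior, $I(K;X^n)+I(X_1;X_2|K)=H(X^n)-nH(X_2|X_1,K)$, and $H(X^n)/n$ is nonincreasing by stationarity. Hence
\begin{equation}\label{eq.mono}
\frac{\Red_n}{n}\ge\frac{\Red_{n'}}{n'}-\frac{\log k}{n}\qquad(n\le n'),
\end{equation}
and the last term can be dropped when $\tau=1$.

An \emph{edge} is an unordered pair $e=\{i,j\}$, possibly a loop. There are $d=k(k-1)/2$ proper edges and $m=d+k$ edges in all. Put $c_e=1$ for loops and $c_e=2$ otherwise. Let $T_i$ count the visits of $X^n$ to $i$, and let $M_e$ count its crossings of $e$ in either direction. Then
\[
\mu_e:=\E M_e=c_e(n-1)\pi_iK_{ij}.
\]

A symmetric nonnegative matrix $W$ with row sums $\rho_i>0$ and total sum $\rho$ defines the reversible chain $(K_W)_{ij}=W_{ij}/\rho_i$, for which $\mu_e=c_e(n-1)W_e/\rho$. Since $S_{ij}=W_{ij}/\sqrt{\rho_i\rho_j}$, Weyl's inequalities give
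\begin{equation}\label{eq.weyl}
\|F\|\le\|W-uu^\top\|/\min_i\rho_i\qquad\text{for every vector }u.
\end{equation}

For a random variable $V\ge0$, write $\cI(V)=I(V;Y)$, where $Y\sim\Poi(V)$ given $V$. The capacity of the discrete-time Poisson channel is
\[
\sC(\alpha)=\sup\{\cI(V):\E V\le\alpha\}.
\]
It satisfies $\sC(\alpha)=\frac12\log\alpha+o(1)$ as $\alpha\to\infty$~\cite{LM}. The next lemma is proved in Appendix~\ref{app.poisson}.

\begin{lemma}\label{lem.channel}
For each $\alpha>0$ the supremum is attained by an input $V_\alpha$, unique in law, and $\E V_\alpha=\alpha$. The number
\[
\sigma(\alpha)=\sqrt{\Var(V_\alpha)}\,/\,\alpha
\]
is positive and finite, and tends to $\sqrt2$ as $\alpha\to\infty$. The ratio $\sC(\alpha)/\alpha$ decreases strictly and continuously from $\infty$ to $0$.
\end{lemma}

\subsection*{Notation}
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $h$ for differential entropy, $\Poi(y;v)$ for the Poisson mass function with mean $v$, and $Q_\alpha$ for the output law of $V_\alpha$. In Theorem~\ref{thm.rate} and its proof, $O(\cdot)$, $\gtrsim$ and $\asymp$ hide universal constants only. Elsewhere they may depend on quantities held fixed as $k\to\infty$.

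\section{Main Results}

The effect of memory is governed by the parameter
\[
\zeta=\begin{cases}\min\{s,\;k^2/n\},& n\le k^2,\\[2pt] (n/k^2)\min\{s,\;1\},& n\ge k^2,\end{cases}
\qquad s=k(1-1/\tau)^2 .
\]

\begin{theorem}\label{thm.rate}
For all $k\ge2$, $n\ge1$ and $\tau\in[1,\infty]$,
\begin{equation}\label{eq.order}
R_n(k,\tau)\asymp\frac1n\log\binom{n+k}{k}+\min\Big\{1,\frac{k^2}{n}\Big\}\log(1+\zeta).
\end{equation}
Moreover, with $\Lambda=\log(1+k/n+\zeta)$,
\begin{align}
R_n(k,\tau)&=\Lambda+O(\log(2+\Lambda)),&& n\le k^2,\label{eq.short}\\
R_n(k,\tau)&=\frac{k-1}{2n}\log\frac nk+\frac{k(k-1)}{4n}\log(1+\zeta)+O\Big(\frac{k^2}{n}\Big),&& n\ge k^2.\label{eq.long}
\end{align}
\end{theorem}

Theorem~\ref{thm.rate} is proved in Section~\ref{sec.rate}. Equation \eqref{eq.long} extends \eqref{eq.tjw} to every $\tau$ and makes it two-sided. The expansions give $R_n$ up to a factor $1+o(1)$ whenever $\zeta\to\infty$ or $k/n\to\infty$. By \eqref{eq.order}, the redundancy vanishes if and only if $n/k\to\infty$ and $\min\{s,k^2/n\}\to0$.

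The second theorem concerns the critical sample size $n\asymp k^2$, where the error terms above are as large as the main terms.

\begin{theorem}\label{thm.threshold}
Let $k\to\infty$ with $2n/k^2\to\alpha\in(0,\infty)$ and $\sqrt k(\tau-1)\to\theta\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $V\ge0$ has mean $\alpha$ and $\Var(V)\le\alpha^2\theta^2/4$, then $\liminf R_n(k,\tau)\ge\cI(V)/\alpha$.
\item[(b)] If $\theta\ge2\sigma(\alpha)$, then $R_n(k,\tau)\to\sC(\alpha)/\alpha$.
\item[(c)] If $\theta<2\sigma(\alpha)$, then $\limsup R_n(k,\tau)<\sC(\alpha)/\alpha$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm.threshold} is proved in Section~\ref{sec.threshold} and compared with earlier bounds in Appendix~\ref{app.compare}. Part (b) includes $\tau=\infty$, the class of all reversible chains. Since $2\sigma(\alpha)\to2\sqrt2$, for large $\alpha$ the redundancy has not yet reached its maximum at the value $\theta=2$ that appears in \eqref{eq.tjw}.

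\begin{corollary}\label{cor.samples}
Fix $\epsilon>0$ and define $\alpha_\epsilon$ by $\sC(\alpha_\epsilon)/\alpha_\epsilon=\epsilon$. Let $k\to\infty$ with $\sqrt k(\tau-1)\to\theta\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\theta<\sqrt{\ee^\epsilon-1}$, then $n^*(k,\tau,\epsilon)=\Theta(k)$.
\item[(b)] If $\theta>2\sqrt{\ee^\epsilon-1}$, then $n^*(k,\tau,\epsilon)=\Theta(k^2)$.
\item[(c)] If $\theta\ge2\sigma(\alpha_\epsilon)$, then $n^*(k,\tau,\epsilon)/k^2\to\alpha_\epsilon/2$. Otherwise $\limsup n^*(k,\tau,\epsilon)/k^2<\alpha_\epsilon/2$.
\end{enumerate}
\end{corollary}

The sample size therefore stays linear on an interval of values of $\theta$, and the jump to $k^2$ is located within a factor of two. We do not determine $n^*$ inside that window, nor the exact limit of $R_n$ in Theorem~\ref{thm.threshold}(c).

\section{Theorem \ref{thm.rate} Proof Roadmap}\label{sec.rate}

We prove the lower bounds by constructing a prior for each regime, and then give codes that match them. Two tools are used throughout. The first turns a test function into a lower bound.

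\begin{lemma}\label{lem.dv}
Let $\omega$ be a random parameter which specifies a chain in $\cM(k,\tau)$ on an event $\cG$ of probability at least $1/2$. If $\E_\omega\exp f(\omega,x^n)\le1$ for every fixed $x^n$, then $\Red_n\ge\E[f(\omega,X^n)\mid\cG]-\log2$.
\end{lemma}
\begin{proof}
Use the law of $\omega$ given $\cG$ as the prior. Under the product of the marginals of $\omega$ and $X^n$, the mean of $\exp f$ is at most $2$. Apply the Donsker--Varadhan inequality to $I(\omega;X^n)$.
\end{proof}

\begin{lemma}\label{lem.var}
If $\|F\|\le1/2$ and $\kappa=\max_{i,j}K_{ij}$, then $\Var(T_i)\le3n\pi_i$ and $\Var(M_e)\le(1+8\kappa)\mu_e$.
\end{lemma}
\begin{proof}
For $r\ge0$ we have $|(K^r)_{bc}-\pi_c|\le2^{-r}\sqrt{\pi_c/\pi_b}$. Taking $b=c=i$ and summing covariances gives the first bound. Let $(a,b)$ and $(c,c')$ be orientations of $e$, each with stationary probability $q$. The indicators of the step $(a,b)$ at time $t$ and the step $(c,c')$ at time $t+1+r$ have covariance
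\[
q\big((K^r)_{bc}-\pi_c\big)\frac{q}{\pi_c}\le\frac{2^{-r}q^2}{\sqrt{\pi_b\pi_c}}\le2^{-r}q\kappa .
\]
Therefore $\Var(M_e)\le\mu_e+4(n-1)c_e^2q\kappa\le(1+8\kappa)\mu_e$.
\end{proof}

\subsection{Prior Constructions}

Memoryless sources belong to every class $\cM(k,\tau)$. The following bounds for them are essentially known (compare~\cite{OS,JHFW}); we include a proof to cover all $n$ and $k$. Write $\Psi=\frac1n\log\binom{n+k}{k}$. This has order $\log(1+k/n)$ for $n\le k$ and order $\frac kn\log(1+n/k)$ for $n\ge k$.

\begin{lemma}\label{lem.iid}
If $n\ge k$, then $\Red_n\ge\frac{k-1}{2}\log\frac{n}{19k}$. If $k/n$ is large enough, then $\Red_n/n\ge\log\frac kn-\log\log\frac kn-O(1)$. In all cases $\Red_n/n\gtrsim\Psi$.
\end{lemma}
\begin{proof}
We may take $\tau=1$. If $\pi$ is uniform on the simplex, then $T$ is uniform on $\binom{n+k-1}{k-1}\ge(n/k)^{k-1}$ values. An integer variable with variance $v$ has entropy at most $\frac12\log(2\pi\ee(v+\frac1{12}))$~\cite{CT}. Applying this to $T_1,\dots,T_{k-1}$ and using Jensen's inequality gives $H(T|\pi)\le\frac{k-1}2\log(19n/k)$ for $n\ge k$. The first claim follows.

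Next let $\pi$ be uniform on a uniformly random set of size $\ell=n\lceil\log(k/n)\rceil$. Let $U$ be the number of distinct symbols in $x^n$. Take $f=U\log(k/\ell)$ if they all lie in the set, and $f=-\infty$ otherwise. Lemma~\ref{lem.dv} applies, and $\E U\ge n-\binom n2/\ell\ge n(1-1/\log(k/n))$. This proves the second claim.

The third claim now holds when $n\ge40k$ and when $k/n$ is large. In between, use \eqref{eq.mono} with $n'=40k$.
\end{proof}

The remaining priors are random walks on randomly weighted graphs, an idea taken from~\cite{TJW}. We fit the weights to $n$ and $\tau$ in three ways. For short samples and strong memory we use a sparse graph.

\begin{lemma}\label{lem.sparse}
If $2\le n\le k^2$ and $\zeta$ is large enough, then $\Red_n\ge(n-1)(\log\zeta-\log\log\zeta-O(1))$.
\end{lemma}
\begin{proof}
Let $W$ be the adjacency matrix of an Erd\H{o}s--R\'enyi graph with edge probability $p=C_1(\log\zeta)/\zeta$, where $C_1$ is a large constant. Since $\zeta\le s\le k$, we have $kp\ge C_1\log k$ and $kp\ge C_1/\lambda^2$.

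Whenever $kp\ge\log k$, one has $\|W-\E W\|=O(\sqrt{kp})$ with probability at least $1-1/k$~\cite[Theorem 5.2]{LR}. Together with the Chernoff bound, this gives an event $\cG$ of probability at least $1/2$ on which $\|W-p\ones\|=O(\sqrt{kp})$ and $\min_i\rho_i\ge kp/2$. For large $C_1$, \eqref{eq.weyl} gives $\|F\|\le\lambda/2$ on $\cG$.

Let $U$ be the number of distinct edges crossed by $x^n$. Take $f=U\log(1/p)$ if they are all present in the graph, and $f=-\infty$ otherwise. On $\cG$ we have $\mu_e\le4n/(k^2p)\le4/(\zeta p)$ and $\kappa\le2/(\zeta p)$. By Lemma~\ref{lem.var},
\[
\E U\ge\sum_e\Big(\mu_e-\frac12\E[M_e(M_e-1)]\Big)\ge\sum_e\mu_e\Big(1-\frac{\mu_e+8\kappa}{2}\Big)\ge(n-1)\Big(1-\frac{10}{C_1\log\zeta}\Big).
\]
Now apply Lemma~\ref{lem.dv}.
\end{proof}

For the next two priors, $\xi$ is a symmetric matrix with zero diagonal and independent centered entries in $[-1,1]$ above it. There is a universal $C_0\ge1$ such that $\cG=\{\|\xi\|\le C_0\sqrt k\}$ has probability at least $1/2$~\cite[Section 2.3]{Tao}. Set $c_0=1/(4C_0)$. We first use perturbations that are too small to be estimated accurately.

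\begin{lemma}\label{lem.weak}
For all $n,k,\tau$, we have $\Red_n\gtrsim\min\{ns,\,n,\,k^2\}$.
\end{lemma}
\begin{proof}
Since $\Red_n\ge\log2$, we may assume $n\ge2$ and $k\ge4C_0^2$. Let the $\xi_e$ be random signs, and let
\[
W=\ones+\delta\xi,\qquad\delta=c_0\sqrt{\min\{s,1,k^2/n\}}.
\]
On $\cG$, \eqref{eq.weyl} gives $\|F\|\le\lambda/2$, and $\bar\xi=k^{-2}\sum_{i,j}\xi_{ij}$ satisfies $|\bar\xi|\le1/2$. Put $a=2(n-1)/k^2$, so that $a\delta^2\le1$. For a proper edge, $\mu_e=a(1+\delta\xi_e)/(1+\delta\bar\xi)$. Hence, for each $\xi\in\cG$,
\[
a\delta/3\le\xi_e(\mu_e-a)\le2a\delta,\qquad \E(M_e-a)^2\le9\mu_e+4a^2\delta^2\le22a .
\]
Take $f=\sum_e\big[b\xi_e(M_e-a)-\frac{b^2}{2}(M_e-a)^2\big]$, summed over proper edges, with $b=\delta/66$. Lemma~\ref{lem.dv} applies because $\cosh t\le\exp(t^2/2)$. It gives $\Red_n\ge da\delta^2/396-\log2$. Adding $\Red_n\ge\log2$ and using $da\gtrsim n$ proves the claim.
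\end{proof}

For long samples we use the estimator-based entropy bound of~\cite{Dav,TJW}, with a prior that randomizes the marginal and the memory at different scales.

\begin{lemma}\label{lem.dense}
If $n\ge k^2$ and $\zeta\ge1$, then $\Red_n\ge\frac{k-1}{2}\log\frac nk+\frac d2\log\zeta-O(k^2)$.
\end{lemma}
\begin{proof}
Let the $u_i$ be uniform on $[1,2]$ and the $\xi_e$ uniform on $[-1,1]$, all independent. Put
\[
W_{ij}=\sqrt{u_iu_j}+\delta\xi_{ij},\qquad\delta=c_0\sqrt{\min\{s,1\}},
\]
and condition on $\cG$. All weights lie in $[1/2,5/2]$, so \eqref{eq.weyl} gives $\|F\|\le\lambda/2$. Since $W_{ii}=u_i$, the density of $W$ on $\mathbb R^m$ is at most $2(2\delta)^{-d}$. Thus $h(W)\ge d\log\delta$.

Let $\eta=k/\sqrt n\le1$, and let $\hat\rho$ be $\rho$ rounded to the nearest multiple of $\eta k^2$. Then $H(\hat\rho)\le\log(1/\eta)+O(1)$. The estimator $\hat\rho M_e/(c_e(n-1))$ of $W_e$ has bias $O(\eta)$, and variance $O(\eta^2)$ by Lemma~\ref{lem.var}. The Gaussian maximum entropy bound gives $h(W|X^n,\hat\rho)\le m\log\eta+O(m)$. Therefore
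\[
I(W;X^n)\ge h(W)-h(W|X^n,\hat\rho)-H(\hat\rho)\ge d\log\frac\delta\eta+(k-1)\log\frac1\eta-O(k^2).
\]
Finally, $\delta/\eta=c_0\sqrt\zeta$ and $k\log k=O(k^2)$.
\end{proof}

\subsection{Code Constructions}

When $n$ or $s$ is small, it is enough to ignore the memory or to count transitions.

\begin{lemma}\label{lem.simple}
For all $n,k,\tau$,
\begin{align}
\Red_n/n&\le\Psi+\log(1+s),\label{eq.u1}\\
\Red_n/n&\le1+\log\big((1+k/n)(1+n\lambda^2)\big),\label{eq.u2}\\
\Red_n/n&\le1+\log(1+k^2/n)+(\log k)/n.\label{eq.u3}
\end{align}
\end{lemma}
\begin{proof}
Let $Q(x^n)=\prod_iT_i!\,/\,[k(k+1)\cdots(k+n-1)]$ be Laplace's rule. It satisfies $Q\ge\pi^{\otimes n}/\binom{n+k-1}{n}$ for every $\pi$. By Jensen's inequality,
\[
D(P_{X^n}\|\pi^{\otimes n})=(n-1)I(X_1;X_2)\le n\log\|S\|_F^2\le n\log(1+s).
\]
This proves \eqref{eq.u1}.

For \eqref{eq.u2}, the bound $\log t!\ge t\log^+t-t$ and the convexity of $t\log^+t$ give
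\[
-\tfrac1n\E\log Q(X^n)\le\log(n+k)+1-\sum_j\pi_j\log^+(n\pi_j).
\]
Reversibility gives $\E[K_{X_1j}\mid X_2=j]=(S^2)_{jj}\le\pi_j+\lambda^2$. Hence
\[
-\tfrac1nH(X^n)\le\E\log K_{X_1X_2}\le\sum_j\pi_j\log(\pi_j+\lambda^2).
\]
Add the two displays and use $(\pi_j+\lambda^2)/\max\{1,n\pi_j\}\le1/n+\lambda^2$.

For \eqref{eq.u3}, the first state and the directed transition counts form a sufficient statistic with at most $k\binom{n+k^2}{n}$ values.
\end{proof}

For long samples we quantize the square roots of the pair probabilities. From $\log t\le t-1$ we get
\begin{equation}\label{eq.poikl}
D(\Poi(a^2)\|\Poi(z^2))=2a^2\log\frac az+z^2-a^2\le3(z-a)^2\qquad(0\le a\le z).
\end{equation}

\begin{lemma}\label{lem.cover}
If $n\ge k^2$, then $\Red_n\le\frac{k-1}{2}\log\frac nk+\frac d2\log(1+\zeta)+O(k^2)$.
\end{lemma}
\begin{proof}
Put $a_{ij}=\sqrt{n\pi_iK_{ij}}$, $z_{ij}=\lceil a_{ij}\rceil$ and $\hat K_{ij}=z_{ij}^2/\sum_lz_{il}^2$, using the uniform law for zero rows. By $\log t\le t-1$ and \eqref{eq.poikl},
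\[
n\sum_i\pi_iD(K_{i\cdot}\|\hat K_{i\cdot})\le\sum_{i,j}\Big(2a_{ij}^2\log\frac{a_{ij}}{z_{ij}}+z_{ij}^2-a_{ij}^2\Big)\le3k^2.
\]
Suppose $z$ takes $\mathcal N$ values as $K$ ranges over $\cM(k,\tau)$. The uniform mixture of the chains $\hat K$, each started uniformly, shows that $\Red_n\le\log\mathcal N+3k^2+\log k$.

To bound $\mathcal N$, we use the standard volume estimate that a cap of radius $r$ on a $j$-dimensional sphere is covered by $(Cr/r')^j$ caps of radius $r'\le r$, with $C$ universal. The matrix $a$ lies on the $(m-1)$-dimensional sphere of symmetric matrices with Frobenius norm $\sqrt n$. Bounding squared Hellinger distance by $\chi^2$ divergence gives
\[
\big\|a-\sqrt n\sqrt\pi\sqrt\pi^\top\big\|_F^2\le n\min\{2,\|F\|_F^2\}\le2r^2,\qquad r:=k\sqrt{\max\{1,\zeta\}}\le\sqrt n .
\]
Approximate $\sqrt\pi$ by a point $u$ in an $(r/\sqrt n)$-net of the unit sphere of $\mathbb R^k$. Then $a$ lies within $4r$ of one of at most $(2C\sqrt n/r)^{k-1}$ matrices $\sqrt n\,uu^\top$. Cover each of these caps by $(4Cr/k)^{m-1}$ caps of radius $k$. The matrix $z$ lies within $2k$ of one of the centers, and a ball of radius $2k$ in $\mathbb R^{k^2}$ contains $\exp(O(k^2))$ integer points. As $m-1=d+k-1$,
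\[
\log\mathcal N\le(k-1)\log\frac{\sqrt n}{k}+d\log\frac rk+O(k^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm.rate}}

The upper bound in \eqref{eq.long} is Lemma~\ref{lem.cover}. The lower bound is Lemma~\ref{lem.dense} if $\zeta\ge1$, and Lemma~\ref{lem.iid} otherwise.

For \eqref{eq.short}, the bound $R_n\le\Lambda+O(1)$ follows from \eqref{eq.u2} if $n\le k$, in which case $\zeta=s$. If $k\le n\le k^2$, it follows from \eqref{eq.u1} and \eqref{eq.u3}. For the lower bound we may assume that $\Lambda$ is large. If $k/n\ge\zeta$, use Lemma~\ref{lem.iid}. If $\zeta>k/n$ and $n\ge\log\zeta$, use Lemma~\ref{lem.sparse}. In the remaining case $k/n\ge\zeta/\log\zeta$, and Lemma~\ref{lem.iid} again suffices.

It remains to prove \eqref{eq.order}. We always have $R_n\gtrsim\Psi$. Fix a large universal constant $\zeta_0$. If $\zeta\ge\zeta_0$, the error terms in \eqref{eq.short} and \eqref{eq.long} are at most half of the main terms, and \eqref{eq.order} follows. If $\zeta\le\zeta_0$, the second term in \eqref{eq.order} has order $\min\{s,1,k^2/n\}$, and Lemma~\ref{lem.weak} gives the lower bound. The upper bound follows from \eqref{eq.u1}, \eqref{eq.short} or \eqref{eq.long}, according as this minimum equals $s$, $1$ or $k^2/n$. \qed

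\section{Theorem \ref{thm.threshold} Proof}\label{sec.threshold}

In this section $k\to\infty$, $n/m\to\alpha$ and $\sqrt k\lambda\to\theta$. We first compare the edge counts with $m$ uses of a Poisson channel. Poisson sampling is an established tool in i.i.d.\ compression~\cite{AJOS}, and Han et al.~\cite{HJL} reduce mixing chains to Poisson counts for entropy rate estimation. Here we count paths, in the manner of Whittle~\cite{Whi}, so the main estimate needs no mixing assumption.

We use Marton's inequality~\cite{Mar}: if $Q$ is a product law on $m$ coordinates, then any $P$ can be coupled with $Q$ so that the expected number of differing coordinates is at most $\sqrt{mD(P\|Q)/2}$.

\begin{lemma}\label{lem.poisson}
For $e=\{i,j\}$ let $\nu_e=c_e\sqrt{T_iT_j}\,S_{ij}$. Then $\sum_e\nu_e\le n$ and, uniformly over all reversible chains,
\begin{equation}\label{eq.approx}
\E\,D\Big(P_{M|T}\,\Big\|\,\bigotimes_e\Poi(\nu_e)\Big)=O(k\log k).
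\end{equation}
Uniformly over chains with $\|F\|\le1/2$, the vector $M$ can be coupled with independent $Y_e\sim\Poi(\mu_e)$ so that $\sum_eP(M_e\ne Y_e)=o(m)$.
\end{lemma}
\begin{proof}
Put $b_{ij}=\sqrt{T_iT_j}S_{ij}$. Since $\|S\|=1$, we have $\sum_e\nu_e=\sum_{i,j}b_{ij}\le n$. A path with directed transition counts $N_{ij}$ has probability
\begin{equation}\label{eq.path}
\sqrt{\pi_{x_1}\pi_{x_n}}\prod_{i,j}S_{ij}^{N_{ij}}\le n\prod_iT_i^{-T_i}\prod_{i,j}b_{ij}^{N_{ij}},
\end{equation}
because $\prod_{t<n}\sqrt{T_{x_t}T_{x_{t+1}}}=\prod_iT_i^{T_i}/\sqrt{T_{x_1}T_{x_n}}$. A path is determined by its first state and the order of the exits from each state. So at most $k\prod_iT_i!/\prod_{i,j}N_{ij}!$ paths share given values of $N$ and $T$. Using $T_i!\le\ee\sqrt n\,(T_i/\ee)^{T_i}$ and $\sum b_{ij}\le n$, we obtain
\[
P(N,T)\le kn(\ee\sqrt n)^k\prod_{i,j}\Poi(N_{ij};b_{ij}).
\]
Summing over the $N$ compatible with $M$ gives $P(M,T)\le kn(\ee\sqrt n)^k\prod_e\Poi(M_e;\nu_e)$. Together with $H(T)\le k\log(n+1)$, this proves \eqref{eq.approx}.

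Given $T$, Marton's inequality couples $M$ with independent $\Poi(\nu_e)$ variables, with $o(m)$ disagreements on average. Changing the means from $\nu_e$ to $\mu_e$ adds at most $\sum_e|\nu_e-\mu_e|$ expected disagreements. As $S$ has nonnegative entries and norm one,
\[
\sum_e|\nu_e-\mu_e|\le1+\sum_{i,j}S_{ij}\big|\sqrt{T_iT_j}-n\sqrt{\pi_i\pi_j}\big|\le1+2\sqrt n\,\big\|\sqrt T-\sqrt{n\pi}\big\|_2 .
\]
By Lemma~\ref{lem.var}, $\E\|\sqrt T-\sqrt{n\pi}\|_2^2\le3k$. The right side therefore has mean $O(k^{3/2})=o(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.threshold}(a)]
First suppose that $V$ is bounded and $2\sqrt{\Var V}<\alpha\theta$. Let the weights $W_e$ be i.i.d.\ copies of $V$. The F\"uredi--Koml\'os theorem~\cite{FK} and Hoeffding's inequality show that, with probability tending to one,
\[
\|W-\alpha\ones\|\le(2\sqrt{\Var V}+o(1))\sqrt k,\qquad\max_i|\rho_i-\alpha k|=o(k).
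\]
On this event $\|F\|\le\min\{\lambda,1/2\}$ for large $k$, by \eqref{eq.weyl}, and $\mu_e=(1+o(1))W_e$ for proper edges. Let $K=K_W$ on this event, and let $K$ be the uniform i.i.d.\ source otherwise.

By symmetry, $(W_e,M_e)$ has the same law for all proper edges. By Lemma~\ref{lem.poisson}, this law converges weakly to that of $V$ and its Poisson output. The weights are independent and mutual information is weakly lower semicontinuous, so
\[
\Red_n\ge I(W;X^n)\ge\sum_eI(W_e;M_e)\ge d\,(\cI(V)-o(1)).
\]
Since $d/n\to1/\alpha$, this is the claim. For general $V$ and $\theta>0$, apply it to $(1-\eta)\E[V\mid\min\{V,1/\eta\}]+\eta\alpha$, let $\eta\to0$, and use lower semicontinuity again. The case $\theta=0$ is trivial.
\end{proof}

Next we prove the upper bound, and show that a prior attaining it has nearly i.i.d.\ edge counts. This is an analogue of a known property of capacity-achieving channel codes~\cite{SV}.

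\begin{lemma}\label{lem.upper}
For any sequence of priors on $\cM(k,\infty)$, we have $\limsup I(K;X^n)/m\le\sC(\alpha)$. If $I(K;X^n)/m\to\sC(\alpha)$, then along a subsequence $M$, with its law averaged over the prior, can be coupled with i.i.d.\ $Z_e\sim Q_\alpha$ so that $\sum_eP(M_e\ne Z_e)=o(m)$.
\end{lemma}
\begin{proof}
By the left side of \eqref{eq.path}, $(X_1,X_n,M)$ is sufficient. Hence $I(K;X^n)\le I(K;M)+2\log k$. Let $J$ be an independent uniformly random edge. Using $H(M|K)\ge H(M|K,T)$ and \eqref{eq.approx},
\begin{align}
I(K;M)+D(P_M\|P_{M_J}^{\otimes m})&=mH(M_J)-H(M|K)\notag\\
&\le m\big(H(M_J)+\E\log\Poi(M_J;\nu_J)\big)+o(m).\label{eq.single}
\end{align}
Both $\nu_J$ and $M_J$ have mean at most $n/m$. So every subsequence has a further subsequence along which $(\nu_J,M_J)$ converges weakly to some $(V,Y)$ with $\E V\le\alpha$. By \eqref{eq.approx} and Marton's inequality, $Y\sim\Poi(V)$ given $V$.

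Entropy is weakly continuous on laws on the nonnegative integers with bounded mean, so $H(M_J)\to H(Y)$. The function $-\log\Poi(y;v)$ is nonnegative and lower semicontinuous, so $\limsup\E\log\Poi(M_J;\nu_J)\le-H(Y|V)$. Thus \eqref{eq.single} is at most $m\cI(V)+o(m)$, which proves the first claim.

If $I(K;X^n)/m\to\sC(\alpha)$, then $V$ has the law of $V_\alpha$ and $D(P_M\|P_{M_J}^{\otimes m})=o(m)$. In particular, $P_{M_J}\to Q_\alpha$ in total variation. Marton's inequality gives the coupling.
\end{proof}

A prior with nearly i.i.d.\ counts need not have nearly i.i.d.\ weights. The key lemma shows that it nevertheless cannot mix faster than a prior with i.i.d.\ weights. It is proved in Appendix~\ref{app.spectrum}.

\begin{lemma}\label{lem.rigid}
Let $\theta<\infty$. Let $K\in\cM(k,\tau)$ be random and, given $K$, let the $Y_e\sim\Poi(\mu_e)$ be independent. On the same probability space, let the $Z_e$ be i.i.d.\ from a fixed law on the nonnegative integers with mean $\alpha$ and variance $\alpha+v$, where $0<v<\infty$. If $\sum_eP(Y_e\ne Z_e)=o(m)$, then $\alpha\theta\ge2\sqrt v$.
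\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.threshold}(b) and (c)]
Lemma~\ref{lem.upper} gives $\limsup R_n\le\sC(\alpha)/\alpha$ for every $\theta$. Part (b) follows from (a) with $V=V_\alpha$.

For (c), suppose that $\theta<\infty$ and $R_n\to\sC(\alpha)/\alpha$ along a subsequence. Choose priors on $\cM(k,\tau)$ with $I(K;X^n)\ge\Red_n-1$, and glue the couplings of Lemmas~\ref{lem.poisson} and~\ref{lem.upper} along $M$. The law $Q_\alpha$ has mean $\alpha$ and variance $\alpha+\alpha^2\sigma(\alpha)^2$. Lemma~\ref{lem.rigid} then gives $\theta\ge2\sigma(\alpha)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor.samples}}

By Lemma~\ref{lem.iid}, there is $c>0$ such that $R_n>\epsilon$ for all $n\le ck$. Part (a) follows from this and \eqref{eq.u1}, with $n$ a large multiple of $k$.

Suppose that an input $V$ allowed in Theorem~\ref{thm.threshold}(a) has $\cI(V)/\alpha>\epsilon$. By \eqref{eq.mono}, for large $k$ we then also have $R_n>\epsilon$ for all $ck\le n\le\alpha k^2/2$. Hence $n^*\ge\alpha k^2/2$.

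For (b), choose a finite $b\le\theta^2/4$ with $\log(1+b)>\epsilon$. Let $V=\alpha(1+b)$ with probability $1/(1+b)$, and $V=0$ otherwise. Then $\Var V=\alpha^2b$. A nonzero output identifies $V$, so
\begin{equation}\label{eq.onoff}
\frac{\cI(V)}{\alpha}\ge\frac{1-\ee^{-\alpha(1+b)}}{\alpha(1+b)}\log(1+b).
\end{equation}
This exceeds $\epsilon$ for small $\alpha$. In the other direction, Theorem~\ref{thm.threshold} at every $\alpha>\alpha_\epsilon$ gives $\limsup n^*/k^2\le\alpha_\epsilon/2$, whatever $\theta$ is.

For (c), let $\psi(r)=\cI(rV_{\alpha_\epsilon})$. This is the information about $V_{\alpha_\epsilon}$ in a Poisson process of that rate observed for time $r$. The increments are conditionally i.i.d., so $\psi$ is concave. Also, $2\psi(1/2)-\psi(1)$ is the mutual information between the counts in the two halves of $[0,1]$. It is positive because these counts are correlated. Hence $\psi(r)>r\psi(1)=r\alpha_\epsilon\epsilon$ for $0<r<1$. If $\theta\ge2\sigma(\alpha_\epsilon)$, the input $rV_{\alpha_\epsilon}$ is allowed at $\alpha=r\alpha_\epsilon$, and letting $r\to1$ gives $\liminf n^*/k^2\ge\alpha_\epsilon/2$.

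If $\theta<2\sigma(\alpha_\epsilon)$, then $\limsup R_n<\epsilon$ at $\alpha=\alpha_\epsilon$. Since $\Red_n$ is nondecreasing in $n$, the same holds at a slightly smaller $\alpha$. \qed

\appendix
\section{Comparison with Existing Bounds}\label{app.compare}

Let $2n/k^2\to\alpha$ and $\theta>2$. The explicit bounds of~\cite[Theorem 1]{TJW} and~\cite[Lemma 7]{HJW} become
\[
\frac1{2\alpha}\log\frac{\ee\alpha}{16\pi}-o(1)\le R_n(k,\tau)\le\frac2\alpha\Big(1+\log\Big(1+\frac\alpha2\Big)\Big)+o(1).
\]
The upper bound also covers nonreversible chains. The lower bound is positive only for $\alpha>16\pi/\ee\approx18.5$, and the ratio of the two tends to $4$ as $\alpha\to\infty$.

An exponential input is allowed in Theorem~\ref{thm.threshold}(a) whenever $\theta\ge2$. Its output is geometric, with entropy at least $\log(\ee\alpha)$. Bounding $H(Y|V)$ through the variance, as in Lemma~\ref{lem.iid}, we obtain
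\[
\frac1{2\alpha}\log\frac{\ee\alpha^2}{2\pi(\alpha+1/12)}-o(1)\le R_n(k,\tau)\le\frac{\sC(\alpha)}{\alpha}+o(1).
\]
This lower bound exceeds the earlier one wherever that one is positive, and the ratio of the two sides now tends to $1$ as $\alpha\to\infty$. For $\theta\ge2\sigma(\alpha)$ the upper bound is the exact limit.

\section{Proof of Lemma \ref{lem.rigid}}\label{app.spectrum}

We compute the spectrum of the count matrix in two ways: as its mean plus Poisson noise, and as an i.i.d.\ matrix plus a sparse one. Comparing them shows that the spectrum of the mean is a free convolution with a semicircle law of variance $v$ (see~\cite{Bia}), and this forces it to be wide.

For $e=\{i,j\}$ let $H_e=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$, where the $\mathbf e_i$ are the coordinate vectors. Put $\mathbf Y=\sum_eY_eH_e$, and define $\mathbf Z$ and $\bm\mu$ in the same way. Thus
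\[
\bm\mu_{ij}=2(n-1)\big(\pi_i\pi_j+\sqrt{\pi_i\pi_j}F_{ij}\big).
\]
For a symmetric matrix $A$ and $\Im z>0$, let $g_A(z)=\frac1k\tr(z-A/\sqrt k)^{-1}$. Note that $\Im g_A(z)<0$.

\paragraph{Step 1: the marginal is nearly uniform.}
By Cauchy--Schwarz, $\E\sum_e(Z_e-Y_e)^+\le\E\sum_eZ_e1\{Z_e\ne Y_e\}=o(k^2)$. Also $\E\sum_e(Y_e-Z_e)=n-1-\alpha m=o(k^2)$. Hence $\E\sum_e|Y_e-Z_e|=o(k^2)$.

Given $K$, the $i$th row sum of $\mathbf Y$ has mean $2(n-1)\pi_i$ and variance at most $4n\pi_i$. Each row sum of $\mathbf Z$ has mean $\alpha(k+1)$ and variance $O(k)$. Comparing the row sums gives $\E\sum_i|\pi_i-1/k|\to0$. So there is $\eta_k\to0$ such that, with probability tending to one, at most $\eta_kk$ states have $|k\pi_i-1|>\eta_k$.

Set the rows and columns of these states to zero in $\mathbf Y$ and $\bm\mu$, keeping the same names. Given $K$, the $Y_e$ are still independent $\Poi(\mu_e)$ variables. Now $\bm\mu$ is the sum of a matrix of rank at most one with bounded entries and a matrix of norm at most $(\alpha\theta+o(1))\sqrt k$. In particular $\|\bm\mu\|_F=O(k)$, and on the event just described,
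\begin{equation}\label{eq.profile}
\|\bm\mu-\alpha\ones\|=o(k),\qquad\max_{i,j}\bm\mu_{ij}=O(\sqrt k).
\end{equation}

Let $B=\mathbf Y-\mathbf Z$. We have $\E\|\mathbf Y\|_F^2+\E\|\mathbf Z\|_F^2=O(k^2)$. On the same event, the entries of $\mathbf Z$ in the deleted positions sum to at most $\sqrt{2\eta_k}\,k\|\mathbf Z\|_F$. Thus $\sum_{i,j}|B_{ij}|=o(k^2)$ in probability. There are therefore a constant $C_2$ and a sequence $\eta'_k\to0$ such that, with probability at least $1/2$, both $\|\mathbf Y\|_F\le C_2k$ and
\[
B\in\mathcal B:=\Big\{A\text{ symmetric with integer entries}:\ \sum_{i,j}|A_{ij}|\le\eta'_kk^2,\ \|A\|_F\le C_2k\Big\}.
\]
Counting integer points in an $\ell_1$ ball gives $|\mathcal B|=\exp(o(k^2))$.

\paragraph{Step 2: mean plus noise.}
We claim that, for each fixed $z$,
\begin{equation}\label{eq.first}
g_{\mathbf Y}(z)-g_{\bm\mu}\big(z-\alpha g_{\mathbf Y}(z)\big)\to0\quad\text{in probability}.
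\end{equation}
Condition on a $K$ satisfying \eqref{eq.profile}, and put
\[
\bar g=\E g_{\mathbf Y}(z),\quad G=(z-\mathbf Y/\sqrt k)^{-1},\quad G_0=(z-\alpha\bar g-\bm\mu/\sqrt k)^{-1},\quad\Gamma=GG_0 .
\]
Both resolvents have norm at most $1/\Im z$. Let $\Delta_e$ denote the change in a function when $Y_e$ increases by one. Then $\Delta_eG=k^{-1/2}GH_eG$ plus a matrix of rank at most two and norm $O(1/k)$. The Poisson Poincar\'e inequality $\Var f\le\sum_e\mu_e\E|\Delta_ef|^2$~\cite{BLM} therefore gives $\Var\,g_{\mathbf Y}(z)=O(1/k)$.

Take expected normalized traces in the identity $G-G_0=G_0\big((\mathbf Y-\bm\mu)/\sqrt k-\alpha\bar g\big)G$, and use $\E[(Y_e-\mu_e)f]=\mu_e\E\Delta_ef$. This gives
\begin{align*}
\bar g-g_{\bm\mu}(z-\alpha\bar g)
&=\frac1{k^2}\sum_e\mu_e\E\tr(H_eGH_e\Gamma)-\frac{\alpha\bar g}{k}\E\tr\Gamma+O(k^{-1/2})\\
&=\frac1{k^2}\E\sum_{i,j}\bm\mu_{ij}\big(\Gamma_{ii}G_{jj}+\Gamma_{ij}G_{ij}\big)-\frac{\alpha\bar g}{k}\E\tr\Gamma+O(k^{-1/2}).
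\end{align*}
The terms $\Gamma_{ij}G_{ij}$ contribute at most $k^{-2}\max\bm\mu_{ij}\,\E\|\Gamma\|_F\|G\|_F=O(k^{-1/2})$. In the terms $\Gamma_{ii}G_{jj}$, the first bound in \eqref{eq.profile} lets us replace $\bm\mu_{ij}$ by $\alpha$ at a cost of $o(1)$. What remains is $\frac\alpha k\E[(g_{\mathbf Y}(z)-\bar g)\tr\Gamma]$, which is $o(1)$ by the variance bound. The same bound lets us replace $\bar g$ by $g_{\mathbf Y}(z)$ on the left, proving \eqref{eq.first}.

\paragraph{Step 3: i.i.d.\ plus sparse.}
We claim that, for each fixed $z$,
\begin{equation}\label{eq.second}
g_{\mathbf Y}(z)-g_B\big(z-(\alpha+v)g_{\mathbf Y}(z)\big)\to0\quad\text{in probability on }\{B\in\mathcal B\}.
\end{equation}
We use Pastur's theorem~\cite{Pas}. Suppose the $A_k$ are deterministic and the spectral distribution of $A_k/\sqrt k$ converges to a probability measure with Stieltjes transform $g_*$. Then $g_{A_k+\mathbf Z}(z)$ converges in probability to a deterministic $g(z)$ with $g(z)=g_*(z-(\alpha+v)g(z))$. The mean of $\mathbf Z$ plays no role, being a rank-one matrix plus $\alpha I$. The spectral distributions arising from $\mathcal B$ are tight, so a subsequence argument gives
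\[
\sup_{A\in\mathcal B}\big|\E g_{A+\mathbf Z}(z)-g_A\big(z-(\alpha+v)\E g_{A+\mathbf Z}(z)\big)\big|\to0 .
\]

Since $B$ depends on $\mathbf Z$, it remains to show that $\sup_{A\in\mathcal B}|g_{A+\mathbf Z}(z)-\E g_{A+\mathbf Z}(z)|\to0$ in probability. We have $|g_A(z)-g_{A'}(z)|\le\|A-A'\|_F/(k(\Im z)^2)$. Truncating the $Z_e$ at a large fixed level therefore changes this supremum by an amount with arbitrarily small mean, and we may assume that the $Z_e$ are bounded.

We now argue as in~\cite{GZ}. The real and imaginary parts of $x\mapsto1/(z-x)$ are differences of convex Lipschitz functions. For each such function $\varphi$, the quantity $\frac1k\tr\varphi((A+\mathbf Z)/\sqrt k)$ is convex and $O(1/k)$-Lipschitz in $(Z_e)$. By Talagrand's inequality for convex Lipschitz functions of independent bounded variables~\cite{BLM}, it deviates from its mean by more than $t$ with probability $O(\exp(-ct^2k^2))$, uniformly in $A$. A union bound over $\mathcal B$ proves \eqref{eq.second}.

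\paragraph{Step 4: the width of the spectrum.}
For each large $k$, choose an outcome in the events of Step 1 so that \eqref{eq.first} and \eqref{eq.second} hold as ordinary limits for a countable dense set of $z$. Pass to a subsequence along which the spectral distributions of $\mathbf Y/\sqrt k$, $\bm\mu/\sqrt k$ and $B/\sqrt k$ converge. Call the transforms of the limits $g$, $g_1$ and $g_2$. By Step 1, the measure of $g_1$ is supported in $[-a,a]$ with $a=\alpha\theta$, and the measure of $g_2$ has a finite mean $x_0$. By continuity,
\[
g(z)=g_1\big(z-\alpha g(z)\big)=g_2\big(z-(\alpha+v)g(z)\big)\qquad(\Im z>0).
\]
Substitute $w=z-\alpha g(z)$, which ranges over a nonempty open set. By analytic continuation,
\[
g_1(w)=g_2(\omega(w)),\qquad\omega(w):=w-vg_1(w),\qquad\text{whenever }\Im w>0 .
\]

On $(a,\infty)$ the function $\omega$ is real analytic with $\omega'\ge1$, so it maps this interval onto some $(b,\infty)$. Locally, $g_2=g_1\circ\omega^{-1}$ extends analytically across $(b,\infty)$ with real values. By Stieltjes inversion, the measure of $g_2$ has no mass there. So for real $w>a$ we have $\omega(w)>x_0$, and Jensen's inequality gives $g_2(\omega(w))\ge1/(\omega(w)-x_0)$. Hence
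\[
w=\omega(w)+vg_2(\omega(w))\ge x_0+(\omega(w)-x_0)+\frac{v}{\omega(w)-x_0}\ge x_0+2\sqrt v .
\]
Letting $w\downarrow a$ gives $a\ge x_0+2\sqrt v$. Reflecting both measures gives $a\ge-x_0+2\sqrt v$. Therefore $\alpha\theta=a\ge2\sqrt v$. \qed

\section{Proof of Lemma \ref{lem.channel}}\label{app.poisson}

Existence of an optimal input and the condition \eqref{eq.kkt} below are known; see~\cite{CR}. We recall the argument, and then derive the moment estimates.

The input laws with mean at most $\alpha$ form a weakly compact set. On it, $\cI(V)=H(Y)-\E H(\Poi(V))$ is continuous, because $\E Y\le\alpha$ and $H(\Poi(v))=O(\log(2+v))$. So a maximizer exists. Strict concavity of $H(Y)$ makes its output law unique. The output law determines the Laplace transform of the input, so the input law is unique too.

The function $\sC$ is concave and unbounded, so it has a supergradient $\beta>0$ at $\alpha$. Every input with finite mean satisfies $\cI(V)\le\sC(\alpha)+\beta(\E V-\alpha)$, which forces $\E V_\alpha=\alpha$. Mix the law of $V_\alpha$ with mass $t$ at a point $v$, and call the output $Q^{(t)}$. The resulting information is at least $(1-t)\sC(\alpha)+tD(\Poi(v)\|Q^{(t)})$. Comparing the two bounds and letting $t\to0$ gives
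\begin{equation}\label{eq.kkt}
D(\Poi(v)\|Q_\alpha)\le\sC(\alpha)+\beta(v-\alpha)\qquad(v\ge0).
\end{equation}
Averaging shows that equality holds almost surely at $v=V_\alpha$. At $v=0$ we get $\sC(\alpha)>\beta\alpha$, so $\sC(\alpha)/\alpha$ is strictly decreasing. It is continuous by concavity. It tends to $\infty$ at zero by \eqref{eq.onoff} with $b$ arbitrarily large, and it tends to $0$ at infinity.

Let $p_j=P(j\le\sqrt{V_\alpha}<j+1)$. If $p_j>0$, choose $v\in[j^2,(j+1)^2)$ at which equality holds in \eqref{eq.kkt} and $P(v\le V_\alpha<(j+1)^2)\ge p_j/2$. Then $Q_\alpha$ is at least $p_j/2$ times a mixture of laws $\Poi(v')$ with $0\le\sqrt{v'}-\sqrt v\le1$. By convexity and \eqref{eq.poikl}, $D(\Poi(v)\|Q_\alpha)\le\log(2/p_j)+3$. Hence
\[
p_j\le2\exp\big(3-\sC(\alpha)-\beta(j^2-\alpha)\big).
\]
So $\sigma(\alpha)$ is finite. It is positive because $\sC(\alpha)>0$.

Finally let $\alpha\to\infty$. Concavity and $\sC(\alpha)=\frac12\log\alpha+o(1)$ imply $\beta\alpha\to1/2$, so $p_j=O(\alpha^{-1/2}\ee^{-j^2/(3\alpha)})$. It follows that $V_\alpha\to\infty$ in probability and that $V_\alpha/\alpha$ has a bounded third moment.

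Let $Q'(y)\propto(y+1)^{-1/2}\ee^{-y/(2\alpha)}$ on the nonnegative integers. Its normalizing constant is $(1+o(1))\sqrt{2\pi\alpha}$. The function $r(v)=\frac12\log(2\pi\ee(v+1))-H(\Poi(v))$ is bounded and vanishes at infinity. By Jensen's inequality,
\[
\sC(\alpha)+D(Q_\alpha\|Q')=\E\,D(\Poi(V_\alpha)\|Q')\le\tfrac12\log\alpha+\E\,r(V_\alpha)+o(1).
\]
Hence $D(Q_\alpha\|Q')\to0$. So for the output $Y$ of $V_\alpha$, the ratio $Y/\alpha$ converges weakly to the $\chi^2_1$ law. Since $\E(Y-V_\alpha)^2=\alpha$, the ratio $V_\alpha/\alpha$ has the same limit. The third moment bound then gives $\sigma(\alpha)^2\to\Var(\chi_1^2)=2$. \qed

\end{document}
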